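# On the Speed and Stability of Emerging Conventions: tight bounds for the two-action coordination game

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $n$ agents who start with independent, uniformly random actions and meet in uniformly random pairs to play the two-action coordination game. Their update rule is local and cannot refer to the names of agents or actions. Shoham and Tennenholtz showed that a convention then requires $\Omega(n\log n)$ iterations. We determine how fast the best rule is, and how its speed depends on the number of times an agent may switch actions. Rules may use unbounded memory, private randomness, the value of $n$ and the iteration number, and must succeed with probability 0.9.

With unlimited switching the optimal time is $(c^*+o(1))\,n\ln n$, for an explicit constant $c^*\approx1.31$. With at most $r\ge2$ switches per agent it is $\Theta(n\ln n\cdot x^2/\ln x)$, where $x=2+(\ln n)/r$. With one switch it is $\Theta(n^2\ln n)$. In particular, time $O(n\log n)$ is attainable exactly when $\Omega(\log n)$ switches are allowed.

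## 1 Introduction

A society without a coordinator has to arrive at its standards by trial and error. It pays for this in two ways. Encounters fail until agreement is reached, and each agent that changes its behavior has to retool. A designer would like to keep both costs low.

Shoham and Tennenholtz [11] introduced a framework in which these costs can be studied. Agents meet at random and revise their actions by a rule that is *local*, in that it uses only the agent's own experience, and *oblivious*, in that it cannot mention particular agents or actions. They proved a lower bound of $\Omega(n\log n)$ iterations for all such rules. In simulations, their highest cumulative reward (HCR) rule came within a constant factor of this bound. They also tried making the system more stable by updating less often, and found that this slowed it down.

Their lower bound counts only the time needed for every agent to take part in a meeting, which is about $\frac12n\ln n$. It does not measure the difficulty of choosing between two actions that no rule can tell apart. We therefore ask two questions: (1) What is the true limit on the speed of an oblivious rule? and (2) How much speed must be given up for stability?

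Informally, the answers are as follows.

- There is a highest rate at which a small majority can grow. A discounted form of HCR comes arbitrarily close to it.
- A society that agrees quickly must contain agents who change their minds many times.
- Allowing two changes of mind is vastly better than allowing one.

More precisely, for two actions, uniform matching and a uniformly random start, we obtain the following optimal numbers of iterations.

| Switches allowed per agent | Optimal time to a convention |
|---|---|
| $1$ | $\Theta(n^2\ln n)$ |
| any constant $r\ge2$ | $\Theta(n\ln^3n/\ln\ln n)$ |
| any $r\ge2$, with $x=2+(\ln n)/r$ | $\Theta(n\ln n\cdot x^2/\ln x)$ |
| unlimited | $(c^*+o(1))\,n\ln n$, with $c^*\approx1.31$ |

The lower bounds hold for all local oblivious rules, including randomized rules with unbounded memory. The matching rules are deterministic, and they use $n$ and the iteration number.

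Section 2 defines the model, Section 3 treats unlimited switching, and Section 4 treats limited switching. Section 5 discusses related work. All proofs are in the Appendix.

## 2 Games, rules, and conventions

### 2.1 The stochastic coordination game

**Definition 1 [the process]:** Each of $n$ agents holds an action $a_i(t)\in\{-1,+1\}$ at each time $t=0,1,\dots$. The initial actions are independent and uniform. In iteration $t$ a pair $\{i,j\}$ is drawn uniformly and independently of the past, and both agents receive the payoff $a_i(t)a_j(t)$. A *convention* holds when all agents have the same action.

The *observation* $o_i(t)$ is the action of $i$'s partner in iteration $t$, or $0$ if $i$ was not drawn. An agent can recover its observation from its action and payoff, so the local and semi-local rules of [11] have the same information here.

We write $q=2/n$ and call $b_t=\frac1n\sum_ia_i(t)$ the *bias*. Given the past,

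$$
\Pr[o_i(t)=\pm1]=\frac q2(1\pm b_{t,i}),\qquad b_{t,i}=\frac{nb_t-a_i(t)}{n-1},\qquad |b_{t,i}-b_t|\le\frac2{n-1}. \tag{1}
$$

### 2.2 Oblivious rules and switches

The *history* of agent $i$ is $H_i(t)=(\omega_i,a_i(0),o_i(0),\dots,o_i(t-1))$. The $\omega_i$ are i.i.d. private random seeds, independent of the initial actions and the pairs.

**Definition 2 [rule]:** A *rule* is a sequence of functions $A_t$, which may depend on $n$, with $a_i(t)=A_t(H_i(t))$. It must be oblivious: negating the initial action and all observations negates $A_t$.

Randomized rules are covered, since a random choice of action can be expressed relative to the initial action. So are HCR and its variants with windows, restarts and update delays.

**Definition 3 [optimal time]:** An agent *switches* at time $t$ if $a_i(t)\ne a_i(t-1)$. An *$r$-switch rule* makes at most $r$ switches along every history. We let $T_r(n)$ be the least $T$ such that some $r$-switch rule reaches a convention by time $T$ with probability at least $0.9$. The case $r=\infty$ places no restriction on the rule.

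The proofs work with any constant in $(0,1)$ in place of $0.9$. Our lower bounds exclude even a momentary convention. Our rules stop updating at a fixed time, so the conventions they end with are permanent.

Throughout, $n$ is large, and *with high probability* (w.h.p.) means with probability $1-o(1)$, uniformly over rules.

## 3 The efficiency of evolution: the exact bound

### 3.1 From the society to a single agent

An arbitrary rule may have far more internal states than there are agents, so we do not try to follow the distribution of states. We compare each agent with one whose observations are pure noise.

**Definition 4 [isolated agent]:** The *isolated agent* has a uniform initial action and a seed, and follows the rule. Its observations $o(t)$ are independent of these and of one another. Each equals $+1$ or $-1$ with probability $q/2$ each, and $0$ otherwise. We denote its actions by $a(t)$, and its probabilities and expectations by $P_0$ and $E_0$.

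Obliviousness gives $E_0a(t)=0$. For a function $f$ of the history at time $t$, let $\bar f=\frac1n\sum_if(H_i(t))$ be its average in the real society. Let $B_t=\max_{s<t}|b_s|$, with $B_0=0$.

**Lemma 1:** Let $N\le n^{3/2}$, $\tau=1+qN$ and $\eta=\sqrt{\tau/n}\,\ln n$. Fix a rule and a family of at most $n^4$ functions with values in $[-1,1]$, each a function of the history at some time $t\le N$. Then w.h.p. every $f$ in the family satisfies

$$
\bar f=E_0f+O(\eta+\tau B_t), \tag{2}
$$

$$
\bar f=E_0f+\sum_{s<t}b_s\,E_0[f\,o(s)]+O(\eta+\tau^2B_t^2). \tag{3}
$$

The implied constants are absolute.

Take $f=a(t)$ in (3). While the bias is small, it obeys a linear recurrence up to a small error. The coefficients are deterministic, and they are the first-order correlations of a function bounded by $1$. This limits how large they can be together.

### 3.2 The optimal growth rate

Let $\xi_1<\xi_2<\cdots$ be a Poisson process of rate $1$, and let $\epsilon_1,\epsilon_2,\dots$ be independent uniform signs. For $\lambda>0$ define

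$$
\varphi(\lambda)=E\Big|\sum_j\epsilon_je^{-\lambda\xi_j}\Big|
=\frac2\pi\int_0^\infty\frac{1-e^{-\mathrm{Cin}(u)/\lambda}}{u^2}\,du,
\qquad \mathrm{Cin}(u)=\int_0^u\frac{1-\cos v}{v}\,dv .
$$

The integral formula holds because the sum has characteristic function $e^{-\mathrm{Cin}(u)/\lambda}$. It shows that $\varphi$ decreases continuously and strictly from $\infty$ to $0$. Let $\lambda^*$ be the solution of $\varphi(\lambda^*)=1$. Numerically $\lambda^*\approx0.310$; no proof uses this value.

**Theorem 1:**

$$
T_\infty(n)=(c^*+o(1))\,n\ln n,\qquad c^*=\frac12+\frac1{4\lambda^*}.
$$

If only a fixed fraction $\alpha\in(\frac12,1)$ of the agents must agree, the optimal time is $\big(\frac1{4\lambda^*}+o(1)\big)n\ln n$.

The term $\frac12$ is the bound of [11]. The other term, about $0.81$, is the cost of breaking the symmetry, and the theorem shows that the two costs add. The second statement covers the 85% and 95% criteria used in the experiments of [11], for which a coupon-collector argument gives no superlinear bound.

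The main stage of the optimal rule is the following.

**Definition 5 [discounted HCR]:** With parameters $\lambda$ and $m$, the agent plays the sign of $\sum_{u=1}^me^{-\lambda qu}\,o_i(t-u)$. If the sum is zero, it plays its initial action.

As in [11, Lemma 1], this sum is the discounted reward of action $+1$ minus that of action $-1$. Shoham and Tennenholtz also tried weighted accumulation and found no qualitative change. Our proof shows that, with $\lambda$ near $\lambda^*$, it amplifies a small bias essentially as fast as any rule can.

## 4 The effect of limited switching

### 4.1 A lower bound on the number of switches

The next result makes no assumption about the rule. It counts the switches that actually occur.

**Theorem 2:** There is an absolute constant $c>0$ with the following property. For every rule and every $w$ with $2\le w\le n^{1/100}$, w.h.p. the following implication holds. If $|b_t|\ge n^{-0.3}$ for some $t\le wn\ln n$, then by the first such time the average number of switches per agent is at least

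$$
\frac{c\,\ln n}{\sqrt{w\ln w}} .
$$

Thus a rule that converges in $O(n\ln n)$ iterations makes the average agent switch $\Omega(\ln n)$ times before either action has reached even 51% of the society.

### 4.2 Two or more switches

To match this bound we let an agent switch only after an unusually bad run of payoffs.

**Definition 6 [cautious rule]:** With parameters $h,k,\ell$, time is divided into *rounds* of $hn$ iterations, and rounds are grouped into *blocks* of $\ell$. Actions change only at the ends of rounds. An agent switches if all of the following hold:

- it had at least $h$ meetings in the round;
- at least $k$ of the first $h$ of these had payoff $-1$;
- it has not yet switched in the current block.

**Theorem 3:** Uniformly over integers $r\ge2$,

$$
T_r(n)=\Theta\Big(n\ln n\cdot\frac{x^2}{\ln x}\Big),\qquad x=2+\frac{\ln n}r .
$$

The intuition is as follows. The bias starts near $n^{-1/2}$ and has to double $\Theta(\ln n)$ times. With $h$ observations per agent, the cheapest way to double it moves a fraction of order $1/\sqrt{h\ln h}$ of the society. A budget of $r$ switches therefore calls for $\sqrt{h\ln h}$ of order $(\ln n)/r$. Each agent keeps one switch in reserve, with which it joins the majority at the end.

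### 4.3 A single switch

With one switch there is no reserve. If two agents ever move in opposite directions, a convention becomes impossible.

**Theorem 4:** $T_1(n)=\Theta(n^2\ln n)$.

The upper bound has every agent wait until it knows the initial majority. One might hope to do better by letting a few well-informed agents move early and start a cascade. The lower bound shows that this cannot improve the order of the time.

## 5 Discussion and related work

The closest work is [11], which supplies the model, the obliviousness requirement, HCR, and the bound that we sharpen. Later work in *multi-agent systems* varied the rule and the interaction network, for example [6]. Walker and Wooldridge [14] used the number of strategy changes as a performance measure in simulations, so the idea of counting switches is not ours. Shymanski, Springer and Sen [12] recently raised it again, as a quantity to be measured in future experiments. We know of no earlier bound relating it to convergence time over all rules.

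In *distributed computing*, simple protocols reach binary consensus with $O(\log n)$ samples per agent [1, 7], so the order of magnitude in Theorem 1 is familiar. Precise running times have been obtained for families of memoryless dynamics by Becker and Panagiotou [2] and by Mossel [8]. D'Amore et al. [4] prove a trade-off between time and sample size for all memoryless rules that treat opinions symmetrically and output one of their inputs. It is tight up to polylogarithmic factors. D'Archivio et al. [5] analyze a particular rule with memory and compare it with fixed-sample majority rules. These last two papers allow many opinions, which we do not. For two opinions, our results optimize over all uses of memory, identify the leading constant, and account for switches.

In *economics*, strategies that cannot use a common labeling of the actions go back to Crawford and Haller [3]. Norman [9] studies switching costs in evolutionary dynamics with mutations, where the issue is the time to move between equilibria.

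Two of our tools are borrowed in spirit. Applying martingale concentration to the value function of a reference process is standard in mean-field analysis. The estimate that a rare event has small correlation with a sum of independent signs, used for Theorem 2, is the argument behind the level-1 inequality [13, 10].

Our upper bounds use a common schedule, as do the restart and update-delay rules of [11]. The lower bounds also apply to agents that know neither $n$ nor the iteration number, but we do not claim that they are tight for such agents.

## 6 Summary

For the two-action coordination game with a random start, we found the optimal time to a convention among oblivious rules that may use $n$ and the iteration number. We obtained the leading constant when switching is unrestricted, and the order of magnitude for every limit on the number of switches. The $n\log n$ rate requires logarithmically many switches per agent. Two switches cost a further factor of order $\ln^2n/\ln\ln n$, and one switch costs a factor of order $n$.

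## Appendix: Proofs of Theorems

### Proof of Lemma 1

Fix $f$, a function of the history at time $t$. For $s\le t$, let $V_s(H)$ be the expectation of $f$ when the time-$s$ history $H$ is continued with the observations of the isolated agent. For $s<t$ put

$$
D_s(H)=\tfrac12\big(V_{s+1}(H,+1)-V_{s+1}(H,-1)\big).
$$

Then $|V_s|,|D_s|\le1$, and $qE_0D_s=E_0[f\,o(s)]$. By (1), in the real society

$$
E[V_{s+1}(H_i(s+1))\mid\text{past}]=V_s(H_i(s))+q\,b_{s,i}\,D_s(H_i(s)).
$$

Only two agents have a nonzero observation in iteration $s$. Hence $\bar V_{s+1}$ is within $4/n$ of $\frac1n\sum_iV_{s+1}(H_i(s),0)$, which is determined by the past. The martingale part of $\bar V_s$ therefore has increments of size at most $8/n$. By Azuma's inequality its value at time $t$ is $O(\eta)$, except with probability $e^{-\Omega(\ln^2n)}$.

The initial histories are i.i.d., so Hoeffding's inequality gives the same bound for $\bar V_0-E_0f$. Replacing $b_{s,i}$ by $b_s$ costs $O(\tau/n)=O(\eta)$ in total. Thus

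$$
\bar f=E_0f+q\sum_{s<t}b_s\bar D_s+O(\eta). \tag{4}
$$

By a union bound, w.h.p. (4) holds for every function in the family, and also with each associated $D_s$ in the role of $f$. This gives (2) for all of these functions. In particular, $\bar D_s=E_0D_s+O(\eta+\tau B_t)$. Substituting this into (4) gives (3), because $\tau B_t\eta\le\tau^2B_t^2+\eta^2$ and $\eta\le1$. ∎

### Three auxiliary lemmas

**Lemma 2:** Let $M_1,\dots,M_n$ be martingales starting at $0$. Suppose that, given the past, the increment of $M_i$ in iteration $t$ is a bounded function of $o_i(t)$. If $n\ge6$, then at every time

$$
E\Big(\sum_iM_i\Big)^2\le3\sum_iEM_i^2 .
$$

*Proof.* Condition on the past. Let $X_i$ be the increment of $M_i$ minus its value when $o_i(t)=0$. At most two of the $X_i$ are nonzero, so $\mathrm{Var}\sum_iX_i\le2\sum_iEX_i^2$. Cauchy–Schwarz gives $(EX_i)^2\le qEX_i^2$, so $EX_i^2\le\frac32\mathrm{Var}X_i$. Take expectations and sum over the iterations. ∎

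In a *majority round* of length $m$, all agents hold their actions for $m$ iterations. Each then switches if its total payoff in the round was negative.

**Lemma 3:** Suppose a majority round of length $m$ starts with bias $b$, and $y=b-\frac2{n-1}\ge0$. Then each agent ends with action $-1$ with probability at most

$$
\exp\big(-qm(1-\sqrt{1-y^2})\big)\le\exp(-qmy^2/2).
$$

*Proof.* The agent ends with $-1$ only if the sum $S$ of its observations is at most $0$. The observations are i.i.d., and by (1)

$$
\Pr[S\le0]\le\inf_{\theta\ge0}Ee^{-\theta S}\le\big(1-q+q\sqrt{1-y^2}\big)^m.\qquad∎
$$

**Lemma 4:** For every $\varepsilon\in(0,1)$ there are $\delta,c_1>0$ and an integer $h_0$ with the following property. For every integer $h$ with $h_0\le h\le\ln^3n$, there are $k$ and $\ell\ge c_1\sqrt{h\ln h}$ such that the cautious rule behaves as follows. Started from any actions with bias $b^{(0)}\ge\varepsilon n^{-1/2}$ and run for $R\le\lceil\log_2n\rceil$ rounds, it ends with bias at least $\min\{2^Rb^{(0)},\delta/2\}$ with probability at least $1-\varepsilon-o(1)$.

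*Proof.* Put $\Gamma=10\varepsilon^{-3/2}$ and $\delta=1/(2\Gamma)\le1/20$.

*Choice of parameters.* Let $g_j=j\binom hj2^{-h}$, let $k$ be the largest index with $g_k\ge\Gamma$, and let $z=2k-h$. We have $g_{j+1}/g_j=(h-j)/j$. For $|2j-h|\le h^{2/3}$, Stirling's formula gives

$$
g_j\sim\sqrt{h/2\pi}\;e^{-(2j-h)^2/2h}.
$$

Hence $z\sim\sqrt{h\ln h}$ and $g_k\to\Gamma$ as $h\to\infty$.

Let $G(y)=\Pr[\mathrm{Bin}(h,\frac{1+y}2)\ge k]$. Summing the identity $g_j-g_{j+1}=(2j-h)\binom hj2^{-h}$ over $j\ge k$ gives $g_k\ge zG(0)$. Also $G(\delta)\to1$, since $k/h\to\frac12$. So for large enough $h_0$,

$$
G(0)\le p:=\frac{2\Gamma}{\sqrt{h\ln h}},\qquad G(\delta)\ge G(0)+\tfrac12,\qquad \ell:=\Big\lfloor\frac{\delta}{8p}\Big\rfloor\ge1 .
$$

The derivative $G'(y)=g_k(1+y)^{k-1}(1-y)^{h-k}$ is unimodal, and $G'(0)\ge\Gamma$. So on $[0,\delta]$ the function $G(y)-G(0)-\Gamma y$ first increases and then possibly decreases. It is nonnegative at both ends, and therefore

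$$
G(y)-G(0)\ge\Gamma y\qquad(0\le y\le\delta). \tag{5}
$$

*One round.* Let $\rho$ be the probability that a given agent has at least $h$ meetings in a round. The expected number is $2h$, so $\rho\ge\frac12$ by Chebyshev's inequality. Suppose the round starts with bias $b\ge1/n$. By (1), an agent that has not yet switched in the block switches with probability at least $\rho G(b)$ if it plays $-1$, and at most $\rho G(0)$ if it plays $+1$.

Given the start of the round, each decision is a function of the agent's own i.i.d. observations, so Lemma 2 applies to the Doob martingales of the decisions. Hence the new bias $b'$ has variance at most $3/n$. The same holds for the *loss* of the round, by which we mean the fraction of all agents that move from $+1$ to $-1$.

Call a round *low* if the bias was at most $\delta$ at its start and at the start of every earlier round of its block. Say that a round *fails* if its loss exceeds $2p$, or if it is low and $b'<2b$.

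Suppose no round has failed so far. Then the total loss $L$ in the current block is at most $2p\ell\le\delta/4$, so each round that was not low ended with bias at least $\delta/2$. By induction, the bias after $j$ rounds is at least $\min\{2^jb^{(0)},\delta/2\}$.

*Probability of a first failure.* The loss has mean at most $p$, so it exceeds $2p$ with probability at most $3/(np^2)$. These probabilities sum to $o(1)$ over the $R$ rounds.

Now consider a low round, and let $b^\circ\le b$ be the bias at the start of its block. Let $F_\pm$ be the fractions of agents that play $\pm1$ and have not switched in the block. Counting gives

$$
F_+=\frac{1+b^\circ}2-L,\qquad F_-=\frac{1-b}2-L .
$$

Thus $F_-\ge0.45$ and $F_+-F_-\le b$. By (5),

$$
Eb'-b\ \ge\ 2\rho\big(F_-G(b)-F_+G(0)\big)\ \ge\ (0.45\Gamma-1)\,b .
$$

Since $\Gamma\ge10$, we get $Eb'-2b\ge\Gamma b/4$. Chebyshev's inequality gives $\Pr[b'<2b]\le48/(n\Gamma^2b^2)$. Over all rounds these bounds sum to at most $64/(\Gamma^2\varepsilon^2)+O(R/n)\le\varepsilon+o(1)$. ∎

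In all the upper bounds below we fix $\varepsilon=0.03$. By the central limit theorem, $|b_0|\ge\varepsilon n^{-1/2}$ with probability at least $1-\varepsilon$. By symmetry, we may then assume that $b_0$ is positive.

### Proof of Theorem 1

For $W\in(0,\infty]$, define $\varphi_W(\lambda)$ like $\varphi(\lambda)$, using only the points $\xi_j\le W$. As $n\to\infty$,

$$
E_0\Big|\sum_{u=1}^{\lceil W/q\rceil}e^{-\lambda qu}o(u)\Big|\longrightarrow\varphi_W(\lambda). \tag{6}
$$

Indeed, the characteristic functions converge and the second moments are at most $1/(2\lambda)$. Also $\varphi_W(\lambda)\to\varphi(\lambda)$ as $W\to\infty$.

Put $\beta=n^{-1/2}\ln^2n$. We apply Lemma 1 with $N=O(n\ln n)$, so $\tau=O(\ln n)$ and $\eta=o(\beta)$.

**A speed limit.** Fix $\lambda>\lambda^*$ and $\gamma\in(0,\frac14)$, and let

$$
t_1=\Big\lfloor\frac{(\frac12-\gamma)\ln n}{\lambda q}\Big\rfloor .
$$

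We claim that for every rule, w.h.p.,

$$
|b_t|\le\beta e^{\lambda qt}\le n^{-\gamma}\ln^2n\qquad\text{for all }t\le t_1. \tag{7}
$$

Suppose (7) holds before time $t$. Apply (3) to $f=a(t)$, treating the realized values $b_s$ as constants:

$$
|b_t|\le E_0\Big|\sum_{s<t}b_s\,o(s)\Big|+o(\beta e^{\lambda qt}).
$$

The expectation is even and convex in each coefficient, so it is nondecreasing in each $|b_s|$. By the induction hypothesis and (6), the right side is at most $(\varphi(\lambda)+o(1))\beta e^{\lambda qt}$, uniformly in $t$. Since $\varphi(\lambda)<1$, this proves (7).

Letting $\lambda\downarrow\lambda^*$ and $\gamma\downarrow0$ gives the lower bound for agreement of a fraction $\alpha$.

**The lower bound for a convention.** Let $t_2=t_1+\lfloor(1-\gamma)(\ln n)/q\rfloor$. Let $I$ be the set of agents that are not drawn in iterations $t_1,\dots,t_2-1$. Then $E|I|\ge(1-o(1))n^\gamma$. The membership events are pairwise negatively correlated, because $\frac{(n-2)(n-3)}{n(n-1)}\le(1-q)^2$. So w.h.p. $|I|\ge n^\gamma/2$.

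For $t_1\le t\le t_2$, define $f_t(H)=A_t(H,0,\dots,0)$ on time-$t_1$ histories. This is the action at time $t$ of an agent in $I$. Obliviousness gives $E_0f_t=0$. By (2) and (7), w.h.p. every $f_t$ takes each of its two values on at most $2n/3$ agents.

The set $I$ is independent of the histories at time $t_1$, and it is uniform given its size. So the conditional probability that $f_t$ is constant on $I$ is at most $2(2/3)^{|I|}$. A union bound over $t$, together with (7), shows that w.h.p. there is no convention by time $t_2$. Now let $\lambda\downarrow\lambda^*$ and $\gamma\downarrow0$.

**The upper bound.** Fix $\gamma\in(0,\frac14)$. Choose $\lambda'<\lambda^*<\lambda$ with $\lambda'\ge(1-\gamma)\lambda$, and define $t_1$ as above. Choose a finite $W$ with $\varphi_W(\lambda')>1$, and let $m=\lceil W/q\rceil$. The rule has four stages.

*Stage 1.* Run the cautious rule with $h=h_0$ for $\lceil\log_2(\varepsilon^{-1}\ln^2n)\rceil$ rounds. Then hold all actions for $m$ iterations. The stage ends at a time $t_0=O(n\ln\ln n)$. Unless the event in Lemma 4 fails, $b_t\ge\beta$ for $t_0-m\le t\le t_0$.

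*Stage 2.* For $t_0<t\le t_1$, use discounted HCR with parameters $\lambda'$ and $m$. We claim that

$$
b_t\ge L_t:=\beta e^{\lambda'q(t-t_0)}\qquad(t_0-m\le t\le t_1).
$$

This holds for $t\le t_0$. For later $t$, (7) gives $B_t\le n^{-\gamma+o(1)}$ and $B_t/L_t\le n^{\gamma/2+o(1)}$. So the error term in (3) is $o(L_t)$.

The action $a(t)$ is nondecreasing in each of the last $m$ observations and does not depend on the others. The coefficients $E_0[a(t)o(s)]$ are therefore nonnegative, and they vanish for $s<t-m$. By induction and (6),

$$
b_t\ \ge\ L_t\,E_0\Big[a(t)\sum_{u=1}^me^{-\lambda'qu}o(t-u)\Big]-o(L_t)\ =\ \big(\varphi_W(\lambda')+o(1)\big)L_t\ \ge\ L_t .
$$

Hence $b_{t_1}\ge n^{-1/2+(1-\gamma)(1/2-\gamma)-o(1)}\ge n^{-2\gamma}$.

*Stage 3.* Run the cautious rule with $h=h_0$ for $\lceil2\gamma\log_2n\rceil$ rounds. By Lemma 4 this raises the bias to at least $\delta/2$. Then run a majority round of length $\lceil n\ln\ln n\rceil$. By Lemma 3 and Markov's inequality, w.h.p. the bias is now $1-o(1)$. The time used so far is at most

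$$
\Big(\frac1{4\lambda^*}+3\gamma h_0+o(1)\Big)n\ln n .
$$

*Stage 4.* Run a majority round of length $\lceil\frac{1+\gamma}2n\ln n\rceil$. By Lemma 3, each agent ends with $-1$ with probability at most $n^{-(1+\gamma)(1-o(1))}=o(1/n)$.

The total failure probability is at most $3\varepsilon+o(1)<0.1$. Since $h_0$ does not depend on $\gamma$, letting $\gamma\downarrow0$ proves both upper bounds. ∎

### Proof of Theorem 2

Write $\psi(v)=\sqrt{v\ln v}$. Apply Lemma 1 with $N=\lfloor wn\ln n\rfloor$ to all the functions $a(t)$ and $\mathbf 1[a(s)\ne a(t)]$ with $s\le t\le N$. Here $\tau=O(n^{0.02})$ and $\eta=O(n^{-0.48})$.

Fix an execution on which the conclusions of the lemma hold, and on which $|b_t|$ first reaches $n^{-0.3}$ at a time $t^*\le N$. From now on, all quantities defined from this execution are constants, and $E_0$ averages only over the isolated agent. We may use the lemma at times chosen from the execution, since it holds for all times at once.

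*Epochs.* Let $t_0=0$ and $\beta_0=n^{-0.4}$, so that $|b_0|\le\beta_0$ by (2). As long as $2\beta_{j-1}\le n^{-0.3}$, let $t_j$ be the first time with $|b_t|\ge2\beta_{j-1}$, and put

$$
\beta_j=|b_{t_j}|,\qquad K_j=\beta_j/\beta_{j-1}\ge2 .
$$

This defines $t_0<t_1<\dots<t_J\le t^*$, with $J\le\ln n$ and $\sum_j\ln K_j\ge0.09\ln n$. For $1\le j\le J$, let

$$
Y_j=\frac1{2\beta_{j-1}}\sum_{s<t_j}b_s\,o(s),\qquad W_j=2+q\sum_{i=1}^j4^{\,i-j}(t_i-t_{i-1}).
$$

For $t_{i-1}\le s<t_i$, the coefficient of $o(s)$ in $Y_j$ is at most $2^{i-j}\le1$ in absolute value. Using $\cosh v-1\le v^2$ for $|v|\le1$, we get

$$
E_0Y_j^2\le W_j,\qquad E_0e^{\theta Y_j}\le e^{\theta^2W_j}\quad(|\theta|\le1).
$$

Moreover, $\sum_jW_j\le2J+\frac43qN\le4w\ln n$.

*The cost of an epoch.* Let $S_j$ be the event $a(t_j)\ne a(t_{j-1})$, and let $p_j=P_0(S_j)$. Subtract (3) for $a(t_{j-1})$ from (3) for $a(t_j)$. Since $E_0[a(t_{j-1})o(s)]=0$ for $s\ge t_{j-1}$,

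$$
b_{t_j}-b_{t_{j-1}}=2\beta_{j-1}\,E_0\big[(a(t_j)-a(t_{j-1}))Y_j\big]+O(n^{-0.48}).
$$

Dividing by $\beta_{j-1}$ gives $K_j-1\le4E_0[|Y_j|\mathbf 1_{S_j}]+o(1)$. Hence

$$
K_j\le10\,p_j\,E_0\big[|Y_j|\,\big|\,S_j\big]. \tag{8}
$$

By Cauchy–Schwarz, (8) implies $p_j\ge1/(25W_j)$. Jensen's inequality then gives, for $0<\theta\le1$,

$$
\exp\big(\theta E_0[|Y_j|\mid S_j]\big)\le\frac{2e^{\theta^2W_j}}{p_j}\le50\,W_j\,e^{\theta^2W_j}.
$$

Take $\theta=\sqrt{(\ln W_j)/W_j}$. Since $W_j\ge2$, this yields $E_0[|Y_j|\mid S_j]\le8\psi(W_j)$. By (8),

$$
p_j\ge\frac{K_j}{80\,\psi(W_j)} .
$$

*Summing over epochs.* Call $j$ *short* if $W_j\le100w\ln K_j$. The other indices contribute at most $0.04\ln n$ to $\sum_j\ln K_j$, so the short ones contribute at least $0.05\ln n$.

We have $\psi(vw)\le v\psi(w)$ for $v,w\ge2$, and $K\ge\ln^2K$ for $K\ge1$. Hence each short $j$ satisfies $p_j\ge(\ln K_j)/(8000\,\psi(w))$. It follows that $\sum_jp_j=\Omega((\ln n)/\psi(w))$.

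Finally, by (2), the fraction of real agents with $a_i(t_j)\ne a_i(t_{j-1})$ is $p_j+O(n^{-0.28})$. This is at least $p_j/2$, because $p_j\ge1/(100w\ln n)$. Each such agent switched during $(t_{j-1},t_j]$, and these intervals are disjoint. ∎

### Proof of Theorem 3

*Lower bound.* Let $w=\max\{2,\,T_r(n)/(n\ln n)\}$. By Theorem 1, $T_r(n)=\Omega(wn\ln n)$. So it suffices to prove $x^2/\ln x=O(w)$.

This is immediate if $w>n^{1/100}$. Otherwise, Theorem 2 applied to an optimal $r$-switch rule gives $r\ge c(\ln n)/\psi(w)$. Thus $x=O(\sqrt{w\ln w})$. Since $x^2/\ln x$ is increasing for $x\ge2$, the claim follows.

*Upper bound.* Let $R=\lceil\log_2n\rceil$ and $h=\lceil Cx^2/\ln x\rceil$, where $C$ is a large constant. Then $h_0\le h\le\ln^3n$ and $\sqrt{h\ln h}\ge\sqrt C\,x$. The block length in Lemma 4 therefore satisfies $\ell\ge4x\ge R/(r-1)$.

Run the cautious rule for $R$ rounds. This uses at most $r-1$ switches per agent, and by Lemma 4 it ends with bias at least $\delta/2$. Then run a majority round of length $\lceil18\delta^{-2}n\ln n\rceil$, which uses at most one more switch. By Lemma 3, each agent ends with $-1$ with probability at most $n^{-2}$.

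The total time is $O(hn\ln n)$, and the failure probability is at most $2\varepsilon+o(1)$. ∎

### Proof of Theorem 4

*Upper bound.* Run one majority round of length $\lceil8\varepsilon^{-2}n^2\ln n\rceil$. If $b_0\ge\varepsilon n^{-1/2}$, then by Lemma 3 each agent ends with $-1$ with probability at most $n^{-2}$.

*Lower bound.* Fix a 1-switch rule and a constant $K\ge2$. Condition on initial actions with $|b_0|\le Kn^{-1/2}$; these have total probability at least $1-K^{-2}$. Let $\beta=(K+3)n^{-1/2}$ and $N=\lfloor c_2n^2\ln n\rfloor$, where $c_2>0$ is small and depends only on $K$. We show that w.h.p. there is no convention by time $N$.

**Step 1: a change of measure.** Consider a single history with a given initial action and the usual seed. Call its law $P$ *admissible* if, given the history so far, the next observation equals $\pm1$ with probabilities $\frac q2(1\pm y)$, where $y\in[-\beta,\beta]$ may depend on that history. Let $P_0$ be conditioned on the same initial action.

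Up to time $N$, the likelihood ratio of $P$ to $P_0$ is $\Lambda=\prod_{s<N}(1+y_so(s))$. For $u\in\{11,-10\}$, each factor of $\Lambda^u$ has conditional $P_0$-mean $1+O(q\beta^2)$. So for small enough $c_2$,

$$
E_0\Lambda^u\le e^{O(qN\beta^2)}\le n^{0.01}.
$$

For any event $S$ determined by the history at time $N$, Hölder's inequality gives

$$
P(S)\le(E_0\Lambda^{11})^{1/11}P_0(S)^{10/11},\qquad P_0(S)\le(E_0\Lambda^{-10})^{1/11}P(S)^{10/11}.
$$

Consequently

$$
n^{-0.01}P_0(S)^{1.1}\ \le\ P(S)\ \le\ n^{0.01}P_0(S)^{0.9}. \tag{9}
$$

**Step 2: few agents switch early.** Let $F(t)$ be the probability that the isolated agent has switched by time $t$. By obliviousness, it is the same for both initial actions. Let $t^*$ be the first $t\le N$ with $F(t)\ge n^{-0.6}$, or $N+1$ if there is none.

Modify the process as follows. Once more than $\sqrt n$ agents have switched, every agent shows its initial action to its partners, while the rule continues to be applied to the resulting histories. The displayed bias is then always at most $(K+2)n^{-1/2}$ in absolute value. By (1), each agent's history has an admissible law.

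By (9), the expected number of agents that switch by time $t^*-1$ is at most $n^{1.01-0.54}=o(\sqrt n)$. So w.h.p. at most $\sqrt n$ do. In that case the real and modified histories agree through time $t^*$, and there is no convention before $t^*$. If $t^*=N+1$, we are done.

**Step 3: switches occur in both directions.** Otherwise $F:=F(t^*)\ge n^{-0.6}$. We continue in the modified process. Let $I$ be the set of agents with a given initial action, so that $|I|\ge n/3$. We show that w.h.p. some agent in $I$ switches by time $t^*$.

Let $U_{t^*}(H)$ be the indicator that a switch has occurred along $H$ by time $t^*$. For $t<t^*$ define

$$
U_t(H)=\min_{|y|\le\beta}\Big[(1-q)U_{t+1}(H,0)+\tfrac q2(1+y)U_{t+1}(H,+1)+\tfrac q2(1-y)U_{t+1}(H,-1)\Big].
$$

The minimum is attained at $y=\beta$ or $y=-\beta$, and these choices define an admissible law. By (9), the mean of $U_0$ over the seed is at least $n^{-0.01}F^{1.1}$.

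Put $\mu=\frac13n^{0.99}F^{1.1}$, which tends to infinity. The variables $U_0(H_i(0))$ are independent and lie in $[0,1]$. So w.h.p. their sum over $I$ is at least $\mu/2$.

Each process $U_t(H_i(t))$ is a nonnegative submartingale. Let $M_i$ be its martingale part, started at $0$. Along this process,

$$
E[U_{t+1}^2\mid\text{past}]\ge U_t^2+\mathrm{Var}(U_{t+1}\mid\text{past}).
$$

Summing over $t$ and using (9), we obtain

$$
EM_i(t^*)^2\le E\,U_{t^*}(H_i(t^*))^2\le n^{0.01}F^{0.9}.
$$

Lemma 2 applies equally to the modified process. With Chebyshev's inequality it gives

$$
\Pr\Big[\Big|\sum_{i\in I}M_i(t^*)\Big|\ge\frac\mu4\Big]\le\frac{48\,n^{1.01}F^{0.9}}{\mu^2}=O\big(n^{-0.97}F^{-1.3}\big)=O(n^{-0.19}).
$$

The number of agents in $I$ that have switched by time $t^*$ is at least $\sum_{i\in I}\big(U_0(H_i(0))+M_i(t^*)\big)$. It is therefore positive w.h.p.

This holds for both initial actions. By Step 2, w.h.p. the real process at time $t^*$ contains two agents that have used their only switches and hold opposite actions, so no convention occurs then or later. The probability of a convention by time $N$ is thus at most $K^{-2}+o(1)<0.9$. ∎
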